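# Label noise in ensembles of closest-rule classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rough set classifier can label an object which matches none of its rules by sorting the rules lexicographically and consulting the closest ones. Without pruning, such an agent copies the noise in the training decisions. We ask whether voting over random orderings of attributes removes this noise. Let $V_n$ be the expected sum of squared weights which a team of $t$ unpruned agents gives to $n$ independent training objects. It is proved that, for $m\ge2$ binary attributes, the largest value of $\sum_n V_n/n$ over all distributions is $\Theta(m/t+\log m)$. For countably many weighted binary attributes, two decision classes and any distribution of infinite local dimension, a growing team approaches the Bayes error along a set of sample sizes of logarithmic density one. An example shows that exceptional sample sizes do occur.

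**Keywords:** Rough sets, attribute ordering, voting, interpolating classifiers.

## 1. Introduction

The classifying agents of Wróblewski [13] are generated from random permutations of attributes. Each agent stores its rules together with the induced ordering of objects, and an unrecognized object is classified by the rules closest to it in this ordering. In [13] the ordering is an auxiliary device, and the theory concerns the selection of agents. It is also reported there that new agents stop helping once the team reaches a critical size.

We ask what the orderings achieve by themselves. Suppose that no attribute is removed and no rule is filtered out. Every agent then memorizes the same noisy table, and agents differ only in how they sort it. Does voting cancel the noise, and how many agents does this take?

Ensembles of this kind are weighted nearest neighbour rules [11], so the question is whether their weights spread over many objects [12]. Resampling of objects is known to spread them [3], but the resulting classifier no longer reproduces the training table. Rules which do reproduce it can still be consistent or nearly so. Examples are the Hilbert kernel rule [8], simplicial interpolation in high dimension [2] and, closest to our setting, fully grown median forests [1]. These results assume a density in Euclidean space, and a uniform one in [1]. Sorting by random permutations of coordinates is also a known method of approximate nearest neighbour search [4]. We know of no earlier bound, valid for every distribution, on the noise retained by such a vote.

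The main result is Theorem 3.1. For every distribution on $m$ binary attributes, a team of about $m/\log m$ unpruned agents keeps a fixed share of the noise during only $O(\log m)$ doublings of the sample size. A single agent can keep it during $\Theta(m)$ doublings. The dependence on the number of attributes and on the team size is optimal up to constant factors. Theorem 3.2 gives a similar upper bound for a variant with many-valued attributes. Section 4 deals with the classification error.

## 2. Closest-rule agents

Let $A$ be a finite or countable set of binary attributes with weights $\pi_a>0$, $\sum_a\pi_a=1$. Objects $X_0,X_1,\dots,X_n\in\{0,1\}^A$ with decisions $Y_0,\dots,Y_n\in\{0,1\}$ are drawn as independent, identically distributed pairs. The distribution $\mu$ of an object is arbitrary. The training table consists of $X_1,\dots,X_n$, and $X_0$ is the new object.

Give each attribute $a$ an independent exponential *clock* $c_a$ of rate $\pi_a$, and order the attributes by their clocks. For finite $A$ and equal weights this is a uniformly random permutation. In general, only finitely many clocks ring in any bounded interval. Put
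$$T_0=\min_a c_a,\qquad T(x,y)=\min\{c_a: x_a\ne y_a\},\qquad T(x,x)=\infty .$$
The time $T_0$ is exponential of rate 1. The time $T(x,y)$ is exponential of rate $\rho(x,y)=\sum_{a:\,x_a\neq y_a}\pi_a$, the weighted Hamming distance.

In the lexicographic ordering, $x$ precedes $y$ if the attribute attaining $T(x,y)$ has value 0 on $x$. If $x,y,z$ appear in this order, then
$$T(x,z)=\min\{T(x,y),T(y,z)\}.\tag{1}$$

A *rule* is a class of identical training objects.

**Definition 2.1.** A **closest-rule agent** draws its clocks and distributes a unit of weight among the training objects as follows.

a) If $X_0$ matches a rule, this rule gets weight 1.

b) Otherwise the closest rule before $X_0$ and the closest rule after it get weight $1/2$ each. If only one of them exists, it gets weight 1.

The weight of a rule is shared equally by its objects.

This is an agent in the sense of [13] with $R=A$, $\alpha=0$ and no joining of rules.

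**Definition 2.2.** A **team** of $t$ agents with independent clocks gives $X_i$ the average $w_i$ of their weights. For $t=\infty$ the average is the expectation over the clocks. The team answers 1 if $\sum_iw_iY_i>1/2$, answers 0 if this sum is smaller than $1/2$, and tosses a fair coin otherwise. Its **noise level** is
$$V_n^t=\mathbb E\sum_{i=1}^n w_i^2 .$$

Given the objects and the clocks, the variance of the vote is $\sum_iw_i^2\operatorname{Var}(Y_i\mid X_i)$. Thus $V_n^t$ is the share of the decision noise which survives voting. Expanding the square gives
$$V_n^t=\tfrac1t\,V_n^1+\left(1-\tfrac1t\right)V_n^\infty.\tag{2}$$

Let $s$ be the number of training objects identical to $X_0$, and let $M_n=\mathbb E[1/s;\ s\geq 1]$ be the contribution of case a) to the noise level. For $p\in(0,1]$ and $j\geq1$ we have $\sum_n\frac1n\binom nj p^j(1-p)^{n-j}=1/j$. Hence
$$\sum_{n\ge1}M_n/n\le\pi^2/6.\tag{3}$$

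Note that $V_n^t$ cannot be small for all $n$. For the uniform distribution on $\{0,1\}^m$ and $n=2^m$, we have $s=1$ with probability at least $1/e$, and then all agents copy the same decision. We will therefore bound $\sum_nV_n^t/n$. Up to a constant factor, this sum adds the average noise levels over successive doublings of the sample size.

## 3. Total noise of a team

**Theorem 3.1.** *Let $A$ consist of $m\ge2$ binary attributes of equal weight, and let $1\le t\le\infty$. For every distribution $\mu$, with Shannon entropy $H(\mu)\le m\ln 2$,*
$$\sum_{n=1}^\infty\frac{V_n^t}{n}\le\frac{H(\mu)}t+16\ln\bigl(m(1+\ln m)\bigr)+30 .$$
*The supremum of the left side over all $\mu$ is $\Theta(m/t+\log m)$, with absolute constants.*

The idea is that two objects cannot be neighbours in many orderings unless the separation times along the sorted table are uneven. Uneven times force the average separation time to grow with the sample, and it has little room to grow. A relation of a similar kind, between the instability of a maximizer and the presence of near-ties, is known for Gaussian fields [5].

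The three lemmas below hold for any $A$ and any weights. Fix a function $L\ge T_0$ of the clocks such that
$$\Lambda=\mathbb E\ln(L/T_0)<\infty .$$
Sort $k$ objects, placing identical ones in a uniformly random order. Give the gap between consecutive objects $x,y$ the **height** $\ln\min\{T(x,y),L\}$. Close the list into a cycle by one more gap, of height $\ln T_0$. Let $h_1,\dots,h_k$ be the heights, with indices taken modulo $k$. For $k$ independent objects put
$$\psi_k=\frac1k\,\mathbb E\sum_g h_g,\qquad \Delta_k=\frac1k\,\mathbb E\sum_g|h_g-h_{g+1}| .$$

**Lemma 3.1.** *For $n\ge1$ we have $\Delta_{n+1}=2n(\psi_{n+1}-\psi_n)$. Consequently $\sum_{n\ge1}\Delta_{n+1}/n\le2\Lambda$.*

**Proof:**
Deleting an object merges its two gaps into one gap, whose height is the smaller of the two. This follows from (1), and it is also true for the closing gap, which has the least possible height. So the sum of heights decreases by
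$$\max\{h_g,h_{g+1}\}=\tfrac12(h_g+h_{g+1})+\tfrac12|h_g-h_{g+1}| .$$
Deleting a uniformly chosen object from $n+1$ independent ones leaves $n$ independent objects. Therefore
$$n\psi_n=(n+1)\psi_{n+1}-\psi_{n+1}-\tfrac12\Delta_{n+1},$$
which is the identity. The sum telescopes, and every $\psi_k$ lies between $\mathbb E\ln T_0$ and $\mathbb E\ln L$. □

**Lemma 3.2.** *Fix a table of $k\ge3$ objects. Let $p(x,y)$ be the probability, over the clocks and the order of identical objects, that $y$ immediately follows $x$ and $T(x,y)\le L/e$. Then*
$$\sum_{(x,y)}p(x,y)^2\le8\,\mathbb E\sum_g|h_g-h_{g+1}| .$$

**Proof:**
Fix a pair with $p=p(x,y)>0$ and let $E$ be the event in question. On $E$, let $J$ be the larger of the two absolute differences between the height of the gap $(x,y)$ and the heights of the adjacent gaps. We will show that
$$\Pr(E,\ J\le\varepsilon)\le2\varepsilon\qquad(0<\varepsilon<1).\tag{4}$$

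Let $M$ be the set of attributes on which $x$ and $y$ differ, and let $\lambda$ be its weight. Let $T=T(x,y)$, let $a$ be the attribute attaining $T$, and let $T'$ be the second smallest clock in $M$ (infinite if $|M|=1$). Put
$$\theta=\max_z\ \min\{c_b: b\notin M,\ z_b\ne x_b\},$$
where $z$ runs over the other $k-2$ objects and $\min\emptyset=\infty$. The time $\theta$ depends only on clocks outside $M$, so it is independent of $T$.

Suppose that $E$ holds, $J\le\varepsilon$ and $T'>e^\varepsilon T$. Since $e^\varepsilon T<L$, the adjacent heights are not truncated. Thus the predecessor of $x$ is separated from $x$, and the successor of $y$ from $y$, at times in $[e^{-\varepsilon}T,e^\varepsilon T]$, whenever these objects exist. At least one of them exists, so $\theta\ge e^{-\varepsilon}T$.

Now take any $z$ before $x$. By (1), $T(z,x)\le e^\varepsilon T$. The attribute attaining $T(z,x)$ has value 1 on $x$, whereas $a$ has value 0 on $x$. No other attribute of $M$ rings by time $e^\varepsilon T$. Hence the attribute attaining $T(z,x)$ lies outside $M$.

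Similarly, any $z$ after $y$ is separated from $y$ by time $e^\varepsilon T$, by an attribute with value 0 on $y$. This attribute is not $a$, so it lies outside $M$ and separates $z$ from $x$ too. Therefore $\theta\le e^\varepsilon T$.

We have shown that the event in (4) implies
$$T'\le e^\varepsilon T\qquad\text{or}\qquad|\ln T-\ln\theta|\le\varepsilon .$$
Given $T$ and $a$, the time $T'-T$ is exponential of rate at most $\lambda$. So
$$\Pr(T'>e^\varepsilon T)\ge\mathbb E\,e^{-\lambda(e^\varepsilon-1)T}=e^{-\varepsilon},$$
and the first alternative has probability at most $\varepsilon$. The density of $\ln T$ is bounded by $1/e$, so the second has probability at most $2\varepsilon/e$. This proves (4).

It follows that
$$\mathbb E[J;E]\ge\int_0^{p/2}(p-2\varepsilon)\,d\varepsilon=p^2/4 .$$
Sum this over all pairs. In any ordering, each difference $|h_g-h_{g+1}|$ is charged by at most two gaps. □

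**Lemma 3.3.** *Let $\ell_n$ be the probability that $L/e<T(X_0,X_j)<\infty$ for some $1\le j\le n$. Then for every $N$*
$$\sum_{n\le N}\frac{V_n^\infty}n\le16\Lambda+4+2\sum_{n\le N}\frac{\ell_n}n .$$

**Proof:**
We first show that
$$V_n^\infty\le8\Delta_{n+1}+M_n+\frac2{n+1}+2\ell_n.\tag{5}$$
This is clear for $n=1$. For $n\ge2$ apply Lemma 3.2 to the table $X_0,\dots,X_n$, and put
$$u_j=\tfrac12\bigl(p(X_0,X_j)+p(X_j,X_0)\bigr).$$
By convexity and the exchangeability of the $n+1$ objects,
$$\mathbb E\sum_ju_j^2\le\frac1{n+1}\,\mathbb E\sum_{(x,y)}p(x,y)^2\le8\Delta_{n+1}.$$

Suppose that $X_0$ matches no rule. Its successor in the sorted list is then a uniformly chosen member of the next rule, and likewise for its predecessor. So $u_j\le w_j\le1$, which gives $w_j^2\le u_j^2+2(w_j-u_j)$.

The weight not counted in $u$ has two sources. The first is the extra $1/2$ used when $X_0$ is first or last, which happens with probability at most $2/(n+1)$. The second is the weight of neighbours separated from $X_0$ after time $L/e$. Hence the expected uncounted weight is at most $1/(n+1)+\ell_n$. Adding the contribution $M_n$ of matched objects gives (5).

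Now divide (5) by $n$ and use Lemma 3.1, inequality (3) and $\sum_n 2/(n(n+1))=2$. □

**Proof of Theorem 3.1:**
Take $L=e\max_ac_a$, so that $\ell_n=0$. We have $\mathbb E\max_ac_a\le m(1+\ln m)$ and $\mathbb E\ln T_0=-\gamma$, where $\gamma$ is Euler's constant. By Jensen's inequality,
$$\Lambda\le1+\gamma+\ln\bigl(m(1+\ln m)\bigr).\tag{6}$$
Lemma 3.3 gives $\sum_nV_n^\infty/n\le16\ln(m(1+\ln m))+30$.

For a single agent, $V_n^1\le\mathbb E(1-\mu(X_0))^n+M_n$. Since $\sum_n(1-p)^n/n=\ln(1/p)$, we obtain
$$\sum_nV_n^1/n\le H(\mu)+\pi^2/6.\tag{7}$$
The upper bound follows from (2).

For the lower bound let $\mu$ be uniform on $Z$ vectors, and sort $X_0,\dots,X_n$ as above. The object $X_0$ is last with probability at most $1/2$, and it has a duplicate with probability at most $n/Z$. Every object is the successor of at most one object. So, by exchangeability, $X_0$ has a successor with a duplicate with probability at most $n/Z$.

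If none of these three events occurs, one training object gets weight at least $1/2$. Hence $V_n^1\ge1/16$ for $n\le Z/8$, and
$$\sum_nV_n^1/n\ge\tfrac1{16}\ln(Z/8).$$

For the whole cube we have $Z=2^m$, and $V_n^t\ge V_n^1/t$ by (2). For the chain of vectors $1^j0^{m-j}$, $0\le j\le m$, we have $Z=m+1$. All permutations sort this chain in the same way, so $V_n^t=V_n^1$. The two examples give the orders $m/t$ and $\log m$. Bounded values of $m$ are covered by $V_1^t=1$. □

Thus the worst-case total noise has a critical team size of order $m/\log m$. Below this size it is inversely proportional to $t$. Above it, further agents gain at most a constant factor. The chain example shows that no other way of choosing permutations can improve the term $\log m$.

An ordered attribute with $q$ values can be replaced by its $q-1$ binary cuts. Many-valued attributes can also be treated directly, with another natural meaning of "closest". A **longest-prefix agent** shares its weight equally among the set $W$ of training objects maximizing $T(X_0,X_i)$. In other words, it drops descriptors of $X_0$ from the end of the permutation until some training object matches.

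**Theorem 3.2.** *Let $A$ consist of $m\ge2$ attributes of equal weight, with arbitrary finite sets of values. For teams of longest-prefix agents and every $\mu$,*
$$\sum_nV_n^t/n\le H(\mu)/t+C\ln m ,$$
*where $C$ is an absolute constant.*

**Proof:**
Formulas (2), (3), (6) and (7) remain valid, so it is enough to treat $t=\infty$ and unmatched $X_0$. Let $L=e\max_ac_a$ and $T_i=T(X_0,X_i)$. Let $f_1\ge\dots\ge f_n$ be the numbers $\ln\min\{T_i,L\}$, sorted.

For $r=1,2,4,\dots$ let $q_{i,r}$ be the probability over the clocks that $i\in W$ and $|W|\le r$. Put $q_{i,r}=0$ if $X_0$ is matched. For unmatched $X_0$,
$$w_i\le\sum_{r<2n}\frac2r\,q_{i,r}.\tag{8}$$

Let $n>r$, and let $\theta_i$ be the $r$-th largest of the times $T_j$, $j\ne i$. This is a stopping time for the clocks. The event defining $q_{i,r}$ implies $T_i>\theta_i$. With $\lambda=\rho(X_0,X_i)$, memorylessness gives, for $0<\varepsilon<1$,
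$$\Pr(\theta_i<T_i\le e^\varepsilon\theta_i)\le(e^\varepsilon-1)\,\mathbb E[\lambda\theta_i;\ \theta_i<T_i]\le(e^\varepsilon-1)\,\mathbb E[\lambda T_i]\le2\varepsilon .$$
Integrating as in Lemma 3.2, we obtain $q_{i,r}^2\le4\,\mathbb E(\ln T_i-\ln\theta_i)_+$. Therefore
$$\sum_iq_{i,r}^2\le4\,\mathbb E\sum_{j\le r}(f_j-f_{r+1}).$$

Deleting a uniformly chosen training object decreases $f_1+\dots+f_r$ by $\frac1n\sum_{j\le r}(f_j-f_{r+1})$ on average. Also, $f_1+\dots+f_r$ always lies between $r\ln T_0$ and $r\ln L$. Telescoping gives
$$\sum_{n>r}\frac1n\,\mathbb E\sum_iq_{i,r}^2\le4r\Lambda .$$
The terms with $r/2<n\le r$ add at most $r$. By (8) and Minkowski's inequality, the contribution of unmatched objects to $\sum_nV_n^\infty/n$ is at most
$$\Bigl(\sum_{r=1,2,4,\dots}\frac2r\sqrt{r(4\Lambda+1)}\Bigr)^2\le47(4\Lambda+1).$$
This is $O(\log m)$ by (6). □

## 4. Classification error

We return to the agents of Definition 2.1. Let $\eta(x)=\Pr(Y_0=1\mid X_0=x)$. Let $\mathcal E_n^t$ be the expected error of the team minus the Bayes error, and put
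$$B_n=\mathbb E\sum_iw_i\,|\eta(X_i)-\eta(X_0)| .$$
The quantity $B_n$ does not depend on $t$.

The excess error is at most $2\,\mathbb E|\sum_iw_iY_i-\eta(X_0)|$, by the usual plug-in inequality [9, Theorem 2.2]. The weights do not depend on the decisions, and $\operatorname{Var}(Y_i\mid X_i)\le1/4$. Hence
$$\mathcal E_n^t\le2B_n+\sqrt{V_n^t}.\tag{9}$$
So voting leaves $B_n$ unchanged, and Theorem 3.1 bounds the set of sample sizes at which the second term is large.

With infinitely many attributes, the role of $m$ is taken by the dimension of the distribution.

**Definition 4.1.** The **lower local dimension** $D\in[0,\infty]$ of $\mu$ is the essential infimum over $x$ of
$$\liminf_{r\to0}\frac{\ln\mu\{y:\rho(x,y)\le r\}}{\ln r}.$$

For example, independent fair attributes $a=1,2,\dots$ with $\pi_a$ proportional to $a^{-2}$ have $D=\infty$.

**Theorem 4.1.** *Let $A$ be a countable set of weighted binary attributes, let $\mu$ have $D>0$, and let $\eta$ be any measurable function with values in $[0,1]$.*

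*a) The error of a single agent tends to $2\,\mathbb E[\eta(1-\eta)]$.*

*b) For every $1\le t\le\infty$,*
$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\mathcal E_n^t}n\le\sqrt{\frac1t+\frac{16}D}.$$

*c) If $D=\infty$ and $t_n\to\infty$, then $\mathcal E_n^{t_n}\to0$ along a set $S$ of sample sizes with $\sum_{n\in S,\,n\le N}1/n\sim\ln N$.*

The limit in a) is the error of the nearest neighbour rule [7]. It exceeds the Bayes error unless $\eta\in\{0,\frac12,1\}$ almost surely.

**Proof:**
Since $D>0$, the measure $\mu$ has no atoms, and almost surely all objects are different.

We first prove $B_n\to0$, by Stone's method [12]. Let each of $X_0,\dots,X_n$ in turn play the role of the new object. In a fixed ordering, any object then receives total weight at most 2. By exchangeability,
$$\mathbb E\sum_iw_i\,g(X_i)\le2\,\mathbb Eg(X_0)\qquad\text{for every } g\ge0.$$
Given $\delta>0$, choose a function $\eta'$ with values in $[0,1]$, depending on a finite set $F$ of attributes, such that $\mathbb E|\eta-\eta'|\le\delta$. Then
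$$B_n\le3\delta+\Pr(\text{a neighbour of }X_0\text{ differs from it on }F).$$
For fixed clocks, $F$ lies among the first $l$ attributes for some finite $l$. Fewer than $2^l$ gaps separate different prefixes of length $l$. So the conditional probability of the last event is at most $2^{l+1}/(n+1)$. By dominated convergence, $B_n\to0$.

The vote $\sum_iw_iY_i$ of a single agent belongs to $\{0,\frac12,1\}$, and it equals the probability of answering 1. Together with $B_n\to0$, this gives a).

Now fix $0<d<d'<D$. For almost every $x$, the ball of radius $r$ around $x$ has measure at most $r^{d'}$ for all small $r$. Taking $r=(d'\ln v)/v$, we obtain, as $v\to\infty$,
$$\int e^{-v\rho(x,y)}\,d\mu(y)\le\Bigl(\frac{d'\ln v}v\Bigr)^{d'}+v^{-d'}=o(v^{-d}).$$
Apply Lemma 3.3 with $v=N^{1/d}$ and $L=\max\{ev,T_0\}$. Then $\Lambda\le(\ln N)/d+O(1)$. For all $n\le N$,
$$\ell_n\le\mathbb E\min\Bigl\{1,\ N\int e^{-v\rho(X_0,y)}\,d\mu(y)\Bigr\},$$
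and the right side tends to 0 by dominated convergence. Letting $d$ tend to $D$, we get
$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{V_n^\infty}n\le\frac{16}D .$$
By (2), $V_n^t\le1/t+V_n^\infty$. Part b) now follows from (9) and the Cauchy–Schwarz inequality.

Under the assumptions of c), the same argument shows that the logarithmic averages of $\mathcal E_n^{t_n}$ tend to 0. So for every $j$ the set $\{n:\mathcal E_n^{t_n}>1/j\}$ has logarithmic density zero. The set $S$ is obtained by the usual diagonal choice. □

No relation between $\eta$ and the metric is assumed. By contrast, the $k$-nearest neighbour rule needs an additional regularity condition in infinite dimension [6]. The use of a linear ordering to avoid this difficulty is in the spirit of [10].

Part c) cannot be strengthened to ordinary convergence, or even to convergence along a set of natural density one.

**Example 4.1.** Take independent fair attributes divided into blocks. Block $j\ge1$ has $2^j$ attributes, each of weight $\omega_j=c\,2^{-j^3}$, where $c$ normalizes the total weight. Let $\eta\equiv3/4$, $b_j=2+4+\dots+2^j$ and $n_j=2^{b_j}$.

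A ball of radius $r\in[\omega_{j+1},\omega_j)$ has measure at most $2^{-b_j}$, while $\ln(1/r)=O(j^3)$. So $D=\infty$.

The probability that some later attribute precedes an attribute of the first $j$ blocks is $O(4^j\omega_{j+1}/\omega_j)=o(1)$. For $n_j\le n\le2n_j$, with probability at least $2e^{-2}-o(1)$ exactly one training object agrees with $X_0$ on the first $j$ blocks. The infinite team gives this object weight at least $1/2-o(1)$.

With probability $1/4$ the decision of this object is 0. The rest of the vote has mean at most $3/8+o(1)$. By Markov's inequality it is below $1/2$ with probability at least $1/4-o(1)$. Each answer 0 costs $1/2$ in excess error, so
$$\mathcal E_n^\infty\ge e^{-2}/16-o(1)\qquad\text{for all } n_j\le n\le2n_j .$$

## 5. Conclusions

Random orderings of attributes suppress decision noise even when every agent memorizes the whole table. For unpruned agents on $m$ binary attributes, the worst-case total noise of a team of size $t$ is $\Theta(m/t+\log m)$. For distributions of infinite local dimension, a growing team approaches the Bayes error outside a set of sample sizes of logarithmic density zero, while a single agent behaves like the nearest neighbour rule.

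The constants were not optimized, and the bounds are not meant as numerical predictions for small tables. The proofs require the orderings to be independent of the data. They do not cover agents whose attributes are pruned by a quality measure, as in the complete system of [13]. Whether the logarithmic bound survives such pruning is open.
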